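\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{times,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ab}{\bar\alpha}
\newcommand{\hf}{\tfrac12}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On the Exact Rate--Cognition Tradeoff of Partially Cognitive Radios\\
with Weak One-Sided Interference at High Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much of the legitimate user's message a cognitive radio must know in order to communicate at a given rate. The channel is Gaussian, only the cognitive receiver suffers interference, the interference gain satisfies $0<|a|<1$, and the legitimate user operates at capacity. Let $P_1$ and $P_2$ be the legitimate and cognitive powers. The least known rate $R_0$ that supports the cognitive rate $R_2$ is shown to satisfy
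\[
e^{-2R_2}=e^{-2R_0}+\frac{1-a^2}{1-a^2+P_2}
\]
whenever $P_1\ge P_2^{4/3}$ and $\frac13\log P_2+K\le R_2\le\frac12\log P_2$, where $K$ depends only on $a$. The equality is exact at finite powers. Nested lattice codes attain it, and the converse applies to all codes. The same converse gives the capacity of the dirty paper channel whose encoder has only a rate-limited description of the state, when the state is strong and the rate lies in a corresponding range.
\end{abstract}

\section{Introduction}

In the overlay model of cognitive radio \cite{Devroye}, the cognitive transmitter uses its knowledge of the legitimate user's message to precode against interference. When the whole message is known and the legitimate receiver sees weak interference, dirty paper coding \cite{Costa} leads to the capacity region \cite{Wu}, \cite{Jovicic}. Such knowledge is expensive, so one would like to know what a given portion of the message is worth.

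Chung, Sridharan, Vishwanath and Hwang \cite{Chung}, \cite{Chung2} studied this question under weak interference, following work on strong interference in \cite{Maric}. They split the legitimate message into a part of rate $R_0$ that the cognitive transmitter knows and a part of rate $R_1$ that it does not know. The outer bound in \cite{Chung} coincides with the bound for full cognition, so it assigns no cost to the unknown part. For the related channels with conferencing transmitters, \cite{Bagheri} and \cite{Wang} determine the value of partial knowledge to within a constant number of bits.

This paper determines that value exactly, over a range of rates, when the interference is weak and reaches only the cognitive receiver. The legitimate user is required to keep its full capacity, as in \cite{Jovicic}. With no cognition, the best cognitive rate is then obtained by treating interference as noise \cite{Sason}. With full cognition, it is the interference-free capacity. Between these extremes we prove that the least sufficient $R_0$ is
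\begin{equation}\label{main}
R_0=R_2+\frac12\log\frac1{1-\beta},\qquad \beta=\frac{N\,e^{2R_2}}{N+P_2},
\end{equation}
where $N=1-a^2$. The assumptions are that $R_2\le\hf\log P_2$ and that $\beta$ exceeds a constant, depending on $a$, times $\max\{P_2^{-1/3},P_2/P_1\}$. The answer does not depend on $P_1$. For fixed $P_2$ and $R_2$, the fraction of the legitimate message that must be known therefore tends to zero as $P_1$ grows.

The converse also covers a basic point-to-point problem. Heegard and El Gamal \cite{Heegard} introduced channels whose encoder receives a rate-limited description of the state. The capacity is known when the decoder sees the state \cite{Rosenzweig}, and for additive channels in which the helper observes all of the noise \cite{Lapidoth}. To our knowledge it has remained open for Costa's channel. We show that \eqref{main} solves it for strong states in the corresponding range of rates.

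The coding schemes are assembled from known parts: lattice dirty paper coding \cite{Erez}, reduction modulo a lattice before compression \cite{Sanderovich}, and the decoding of scaled lattice sums \cite{Nazer}, which was applied to cognitive channels in \cite{Hong}, \cite{Zhu}. The main contribution is the converse. It borrows genies with correlated noise from \cite{Annapureddy}, observations that create conditional independence from \cite{Ozarow}, and the use of transport inequalities from \cite{Polyanskiy}. It is exact because every departure of a code from the lattice structure is shown to cost more than the error that it introduces.

Section II gives the models and two lemmas. Section III proves the outer bound, and Section IV describes the coding schemes. Section V states the resulting capacity theorem. Section VI concludes.

\section{System Model and Preliminaries}

Logarithms are natural, and $\C(x)=\hf\log(1+x)$. Signals are random vectors in $\mathbb{R}^n$. All entropies, mutual informations and divergences are divided by $n$. We write $\langle\xi,\xi'\rangle=\frac1n\E[\xi\cdot\xi']$ and $\|\xi\|^2=\langle\xi,\xi\rangle$. The law $\cN(v)$ has i.i.d.\ Gaussian coordinates of mean zero and variance $v$. The symbols $G,G',G_i$ always denote fresh independent $\cN(1)$ vectors.

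\subsection{Gaussian Partially Cognitive Radio Channel}

We use the model of \cite{Chung} with $b=0$ and $0<|a|<1$:
\[
Y_1=X_1+Z_1,\qquad Y_2=aX_1+X_2+Z_2,
\]
where $Z_i\sim\cN(1)$ and $\|X_i\|^2\le P_i$. The messages $W_0,W_1,W_2$ are independent and uniform, with rates $R_0,R_1,R_2$. The input $X_1$ is a function of $(W_0,W_1)$, and $X_2$ is a function of $(W_0,W_2)$. Receiver 1 decodes $(W_0,W_1)$, and Receiver 2 decodes $W_2$. The capacity region is the closure of the set of rate triples for which the average error probability can be made to vanish.

\begin{definition}
$R_0^{\rm cog}(R_2)$ is the least $R_0$ such that $(R_0,\,\C(P_1)-R_0,\,R_2)$ lies in the capacity region.
\end{definition}

\subsection{Dirty Paper Channel with a Described State}

The second channel is
\begin{equation}\label{dpc}
Y=S+T+Z,\qquad \|T\|^2\le P_2,
\end{equation}
with state $S\sim\cN(Q)$ and independent noise $Z\sim\cN(N)$. A helper, who does not know the message $W_2$, maps $S$ to an index $W_0$ of rate $R_0$. The input $T$ is a function of $(W_0,W_2)$. The decoder observes only $Y$.

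\begin{definition}
$R_0^{\rm dp}(R_2)$ is the least $R_0$ such that $(R_0,R_2)$ lies in the closure of the set of achievable pairs.
\end{definition}

To treat both channels at once, we allow a wider class of states in \eqref{dpc}. A sequence of pairs $(S,W_0)$, independent of $(W_2,Z)$, is \emph{admissible} if $S$ has finite fourth moments and
\[
H(W_0)\le R_0+o(1),\qquad \|S\|^2\le Q,\qquad h(S)\ge\hf\log 2\pi eQ-o(1).
\]
In the cognitive channel, write $Z_2=aG+Z$ and put $S=a(X_1+G)$ and $T=X_2$. The state $S$ has the law of $aY_1$. If $R_0+R_1=\C(P_1)$, Fano's inequality at Receiver 1 shows that $(S,W_0)$ is admissible, with
\begin{equation}\label{dict}
Q=a^2(1+P_1),\qquad N=1-a^2.
\end{equation}

\subsection{Two Lemmas}

The first lemma extends Costa's concavity of entropy power \cite{CostaEPI} to indefinite directions. Let $\xi=(\xi_1,\xi_2)$ be a pair of vectors with finite fourth moments, and let $W$ be side information. Any family of linear observations of $\xi$ in nondegenerate jointly Gaussian noise is equivalent to $\Gamma^{1/2}\xi+(G_1,G_2)$ for a $2\times2$ \emph{SNR matrix} $\Gamma\succeq0$. Let $J(\Gamma)$ be the information that this observation carries about $\xi$ given $W$. Let $M(\Gamma)$ have entries $\langle\xi_i-\hat\xi_i,\xi_k-\hat\xi_k\rangle$, where $\hat\xi$ is the conditional mean.

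\begin{lemma}\label{concave}
If $\det(\Gamma'-\Gamma)\le0$, then $e^{2J}$ is concave on the segment from $\Gamma$ to $\Gamma'$. In particular,
\[
J(\Gamma')\le J(\Gamma)+\hf\log\bigl(1+\tr M(\Gamma)(\Gamma'-\Gamma)\bigr).
\]
\end{lemma}

\noindent{\bf Proof:} By continuity we may assume $\Gamma,\Gamma'\succ0$. Let $\Phi$ be the $2n\times2n$ posterior covariance of $\xi$, and put $\Omega=\Phi^{1/2}((\Gamma'-\Gamma)\otimes I_n)\Phi^{1/2}$. The gradient and Hessian formulas of \cite{Payaro}, \cite{Reeves} state that, along the segment,
\[
J'=\tfrac1{2n}\E\tr\Omega,\qquad J''=-\tfrac1{2n}\E\tr\Omega^2 .
\]
The matrix $\Omega$ has at most $n$ positive and at most $n$ negative eigenvalues, so $(\tr\Omega)^2\le n\tr\Omega^2$. Hence $J''\le-2(J')^2$, which is the claimed concavity. \hfill$\square$

\begin{lemma}\label{smooth}
Let $v,\tau>0$, and let $\xi,\xi',W$ be jointly distributed.
\begin{enumerate}
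\item[(i)] There is a $\xi^*\sim\cN(v)$, independent of $W$, with $\|\xi-\xi^*\|^2\le2v\,D(\xi\,\|\,\cN(v)\,|\,W)$.
\item[(ii)] $D(\xi'+\sqrt\tau G\,\|\,\cN(v+\tau))\le D(\xi\,\|\,\cN(v))+\|\xi-\xi'\|^2/(2\tau)$.
\item[(iii)] $I(W;\xi'+\sqrt\tau G)\le I(W;\xi)+\|\xi-\xi'\|^2/(2\tau)$.
\end{enumerate}
Parts (ii) and (iii) also hold conditionally.
\end{lemma}

\noindent{\bf Proof:} Part (i) is Talagrand's inequality \cite{Talagrand}. For (ii), compare $(\xi,\xi'+\sqrt\tau G)$ with $(\sqrt vG',\sqrt vG'+\sqrt\tau G)$ using data processing, the chain rule and convexity of divergence. For (iii), note that $I(W;\xi'+\sqrt\tau G\,|\,\xi)\le h(\xi'-\xi+\sqrt\tau G)-h(\sqrt\tau G)$. \hfill$\square$

\section{The Outer Bound}

\begin{theorem}\label{outer}
For every $\lambda_0\in(0,1)$ there is a constant $K_0$ with the following property. Suppose that
\begin{equation}\label{range}
K_0\max\{(N/P_2)^{1/3},\,P_2/Q\}\le\beta\le1-\lambda_0,
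\end{equation}
and put $\lambda=1-\beta$. Then every pair $(R_0,R_2)$ achieved on \eqref{dpc} with admissible states satisfies
\begin{equation}\label{psi}
R_2-\lambda R_0\le\Psi\triangleq\frac\beta2\log\frac{\beta(P_2+N)}N+\frac\lambda2\log\lambda .
\end{equation}
\end{theorem}

The proof has four parts. Part A splits $S+Z$ into a structured component $X$ and a nearly Gaussian remainder. Part B studies observations of $(X,T)$ in exactly Gaussian noise. Part C compares those observations with the real output, and Part D adds up the inequalities.

We scale the channel so that $P_2=1$. We may assume $\|T\|^2=1$, by spending any unused energy in one extra channel use.

The proof uses a large constant $u_2$, a small constant $\omega$, a small constant $\sigma$, and $K_0$. They are chosen \emph{in this order}, each in terms of $\lambda_0$ and its predecessors. The letters $L$ and $c$ denote positive constants that depend only on $\lambda_0$ and may change from line to line. The letter $L'$ may also depend on $u_2,\omega,\sigma$, but not on $K_0$.

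\subsection{Splitting the State}

Let $g(s)=I(S;\sqrt sS+G\,|\,W_0)$, and let $m(s)=2g'(s)$ be the corresponding minimum mean square error. Write $m(s)=p(s)/(1+sp(s))$. The proof of Lemma \ref{concave} gives $m'\le-m^2$, so $p(s)$ is nonincreasing. It is positive, because $S$ is not a function of $W_0$. Put
\[
p=p(1/N),\qquad v=p+N,\qquad P=Q-p,\qquad F(s)=g(s)-\C(ps).
\]
The function $F$ is nondecreasing up to $s=1/N$ and nonincreasing afterwards. Moreover,
\[
h(S+\sqrt\tau G\,|\,W_0)=\hf\log2\pi e(p+\tau)+F(1/\tau).
\]
Letting $\tau\to0$ in $H(W_0)\ge I(W_0;S+\sqrt\tau G)$ gives the first bound below. Fano's inequality gives the second.
\begin{align}
R_0&\ge\hf\log(Q/p)-F(2/N)-o(1),\label{R0}\\
R_2&\le h(Y)-\hf\log2\pi ev-F(1/N)-I(W_0;Y|W_2)+o(1).\label{R2}
\end{align}

We first dispose of large values of $v$. Giving $W_0$ to the decoder yields
\begin{equation}\label{easy}
R_2\le h(Y|W_0)-h(S+Z|W_0)+o(1)\le R_0+\C\Bigl(\frac{P_2}{Q+N}\Bigr)+o(1).
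\end{equation}
Now give the decoder $S+Z+\sqrt vG$ as well. The conditional entropy of $Y$ is then at most $\hf\log2\pi e(1+v)$. By the monotonicity of $F$, that of $S+Z$ is at least $\hf\log\pi ev$. Hence $R_2\le\hf\log(2+2/v)+o(1)$. Together with \eqref{easy} and $1/Q\le\beta$, this gives
\[
R_2-\lambda R_0\le\tfrac\beta2\log(2+2/v)+\tfrac\beta2+o(1).
\]
Since $\Psi\ge\frac\beta2\log(\beta/N)-\frac\beta2$, it remains to treat the case
\begin{equation}\label{apriori}
v\le LN/\beta .
\end{equation}

Put $t=(p^2+4v^2)/N$. By \eqref{range} and \eqref{apriori}, the quantities $v$, $t$ and $1/(P\beta)$ are as small as we wish once $K_0$ is large. Define the genie signal $H$ and the splitting $S+Z=X+\Xi$ by
\[
H=S-\frac pNZ+\frac{2v}{\sqrt N}G,\qquad \Sigma=(W_0,H),\qquad X=\E[S+Z\,|\,\Sigma].
\]
The pair $(\Sigma,\Xi)$ is independent of $W_2$, and $\E[\Xi|\Sigma,W_2]=0$. The quality of the splitting is measured by $\eta=\eta_0+\eta_1$, where
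\[
\eta_0=m(1/t)-\frac{pt}{p+t}\ge0,\qquad \eta_1=p-p\Bigl(\frac5{4N}\Bigr)\ge0 .
\]
Put $\rho=|\langle X,T\rangle|/P$. From now on, $\cE$ denotes any term satisfying
\[
|\cE|\le L\rho+L'\eta+o(1).
\]

\begin{lemma}\label{split}
The splitting has the following properties.
\begin{enumerate}
\item[(i)] $0\le\|\Xi\|^2-v\le L\eta$ and $0\le P-\|X\|^2\le L\eta+o(1)$. There is a $\Xi^*\sim\cN(v)$, independent of $(\Sigma,W_2)$, with $\|\Xi-\Xi^*\|^2\le L\eta$.
\item[(ii)] For $\tau\ge\sigma/2$,
\[
D(X+\sqrt\tau G\,\|\,\cN(P+\tau))\le\cE,\qquad I(\Sigma;X+\sqrt\tau G\,|\,W_0)\le F\bigl(\tfrac1{2t}\bigr)+\cE .
\]
\item[(iii)] $\beta\bigl[F(\frac1N)-F(\frac1{2t})\bigr]+\lambda\bigl[F(\frac1N)-F(\frac2N)\bigr]\ge c\beta^3\eta/N$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof:} The noise $H-S$ has variance $t$ and has covariance $-p$ with $Z$. Therefore
\[
\Xi=(1+p/t)(S-\E[S|\Sigma])+Z',
\]
where $Z'\sim\cN(N-p^2/t)$ is independent of $(S,\Sigma)$. It follows that $\|\Xi\|^2=v+(1+p/t)^2\eta_0$ and that, for $\tau\ge0$,
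\begin{equation}\label{hxi}
h(\Xi+\sqrt\tau G\,|\,\Sigma)=\hf\log2\pi e(v+\tau)+F(s_\tau)-F(1/t),\qquad
s_\tau=\frac1t+\frac{(1+p/t)^2}{N+\tau-p^2/t}.
\end{equation}
Direct substitution gives $s_0=5/(4N)$, and
\[
F(s_0)-F(1/t)\ge F(s_0)-F(1/N)\ge-\eta_1/(8v).
\]
Thus $D(\Xi\|\cN(v)|\Sigma,W_2)\le L\eta/v$. Part (i) follows from Lemma \ref{smooth}(i) and $\|X\|^2+\|\Xi\|^2=Q+N-o(1)$.

For (ii), recall that $D(X+\Xi\,\|\,\cN(P+v))=o(1)$. The first claim follows from Lemma \ref{smooth}(ii) with $\xi'=X+\Xi^*$. Next, let $\tau_1=2t-N$. Since $t\ge4N$ and $p/t\le1/16$, we have $1/t\le s_{\tau_1}\le1/N$. By \eqref{hxi},
\[
I(\Sigma;X+\Xi+\sqrt{\tau_1}G\,|\,W_0)=F\bigl(\tfrac1{2t}\bigr)-F(s_{\tau_1})+F(1/t)\le F\bigl(\tfrac1{2t}\bigr).
\]
As $v+\tau_1\le\sigma/4$, Lemma \ref{smooth}(iii) gives the second claim.

For (iii), the monotonicity of $p(s)$ gives $F'\ge\eta_0/2$ on $[\frac1{2t},\frac1t]$ and $-F'\ge\eta_1N^2/(8v^2)$ on $[\frac5{4N},\frac2N]$. The left side of (iii) is therefore at least $c\beta N\eta/v^2$, and \eqref{apriori} completes the proof. \hfill$\square$

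\subsection{Observations in Gaussian Noise}

Fix $\alpha=1-\ab$ with
\begin{equation}\label{alpha}
|\ab|\le2L_1\beta v .
\end{equation}
The absolute constant $L_1$ and the value of $\alpha$ are chosen in Part D. Put $U=\alpha X+T$.

We compare the code with a \emph{reference model} in which $X\sim\cN(P)$, $T\sim\cN(1)$ and $\Xi\sim\cN(v)$ are independent. For an observation $A$, let $D(A)$ be its divergence from its reference law, let $D(A|W_2)$ be the conditional divergence, and let $J(A)=I(\Sigma;A|W_2)$. SNR matrices are written in the coordinates $(X,U)$. Put
\[
K=\frac{P}{1+\alpha^2P},\qquad j(y)=\C\bigl(P(\alpha^2+y)\bigr)=\C(\alpha^2P)+\C(Ky).
\]
The number $K$ is the reference variance of $X$ given $U$. Both $K$ and $\alpha$ are close to $1$.

Let $A=xX+\theta T+G$ with $|x|\le 2u_2$. If $|x\theta|P\le L(1+x^2P)$, a comparison of second moments gives
\begin{equation}\label{entropy}
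h(A)=\hf\log2\pi e(1+x^2P+\theta^2)-D(A)+\cE ,
\end{equation}
and likewise conditionally on $W_2$. In the same way, $h(Y)=\hf\log2\pi e(Q+1+N)-D(Y)+\cE$.

Let $u_1=1/100$. We use the observations
\[
V=X+T+\sqrt\sigma G,\qquad B_u=uX+\frac\alpha uU+G'\quad(u_1\le u\le u_2).
\]
In the reference model, $X$ and $U$ are independent given $B_u$, and $I(X;B_u)=j(u^2)$. Let
\[
M=\begin{pmatrix}e_X&\mu\\ \mu&\varepsilon\end{pmatrix}
\]
be the error matrix of $(X,U)$ given $(V,W_2)$. Define
\begin{gather*}
y_0=\ab^2/\sigma,\qquad \ell=\alpha-\ab/\sigma,\qquad \Delta=J(V)-j(y_0)+\ell\mu,\\
\delta=D\bigl(\alpha T+G\,\|\,\cN(1+\alpha^2)\,|\,\Sigma\bigr),\qquad \Theta=|\Delta|+D(Y)+\delta/u_2^2 .
\end{gather*}

\begin{lemma}\label{contact}
For $u_1\le u\le u_2$,
\begin{equation}\label{upper}
J(B_u)\le j(u^2)+\Delta-\frac{c\,\varepsilon}{\sigma u_2^2}+\cE .
\end{equation}
Moreover,
\begin{equation}\label{lower}
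J(B_1)\ge j(1)+\delta-D(B_1)+\cE,\qquad J(B_{u_2})\ge j(u_2^2)-L\delta/u_2^2+\cE .
\end{equation}
Consequently,
\begin{equation}\label{eps}
\Delta\ge-L\delta/u_2^2+\cE,\qquad \varepsilon\le L\sigma u_2^2(\Theta+\cE).
\end{equation}
\end{lemma}

\noindent{\bf Proof:} In the reference model, the regression of $X$ on $(U,V)$ has error variance $e^*=K/(1+Ky_0)$, and the coefficient of $U$ is $e^*\ell$. Its residual is a combination of the noise of $V$ and of
\[
X^\perp=X-\alpha KU=(K/P)X-\alpha KT .
\]
For the actual code, $\|X^\perp\|^2=K+\cE$. Hence $X-e^*\ell U$ can be estimated from $V$ with mean square error $e^*+\cE$. This gives
\[
e_X\le e^*(1+2\ell\mu)+\cE .
\]
The SNR matrices of $B_u$ and $V$ both have rank one, so their difference has nonpositive determinant. By Lemma \ref{concave},
\begin{align*}
e^{2J(B_u)-2J(V)}&\le1+e_X(u^2-y_0)+2\ell\mu-\varepsilon\Bigl(\frac1\sigma-\frac{\alpha^2}{u^2}\Bigr)\\
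&\le\bigl(1+e^*(u^2-y_0)\bigr)(1+2\ell\mu+\cE)-\frac\varepsilon{2\sigma}.
\end{align*}
The first factor equals $e^{2j(u^2)-2j(y_0)}$. Taking logarithms proves \eqref{upper}.

Since $\Sigma$ is independent of $W_2$,
\[
J(B_u)\ge I(\Sigma;B_u)=h(B_u)-h(\alpha T/u+G\,|\,\Sigma).
\]
By \eqref{entropy}, this is at least $j(u^2)-D(B_u)+\cE$, with an additional $\delta$ when $u=1$. To bound $D(B_{u_2})$, write
\[
B_{u_2}=xX+u_2^{-1}(\alpha T+G_1)+(1-u_2^{-2})^{1/2}G_2,\qquad x=u_2+\alpha^2/u_2 .
\]
By Lemma \ref{smooth}(i), the middle term is within squared distance $L\delta/u_2^2$ of a Gaussian vector independent of $X$. By Lemma \ref{split}(ii), $D(xX+\hf G)\le\cE$. The noise that remains has variance at least $1/2$, so Lemma \ref{smooth}(ii) gives $D(B_{u_2})\le L\delta/u_2^2+\cE$. This proves \eqref{lower}. Comparing \eqref{upper} and \eqref{lower} at $u=u_2$ proves \eqref{eps}. \hfill$\square$

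The next lemma transfers near-Gaussianity from one observation to another.

\begin{lemma}\label{rigid}
If $A=xX+\theta T+G$ with $|x|,|\theta|\le3\omega$, then
\begin{equation}\label{weak}
D(A|W_2)\le L(x^2+\theta^2)\Theta+\cE .
\end{equation}
Furthermore,
\begin{equation}\label{penalty}
\Delta+D(Y)\ge c(\Theta+\delta)+\cE .
\end{equation}
\end{lemma}

\noindent{\bf Proof:} Write $B=B_{u_1}=x_BX+\theta_BT+G$ and $\tilde X=X+G'/w$, where $w^2=u_2^2-u_1^2$. The combination $(u_1B+w^2\tilde X)/u_2$ is a copy of $B_{u_2}$. By Lemma \ref{contact},
\[
I(\Sigma;\tilde X\,|\,B,W_2)\ge J(B_{u_2})-J(B)\ge j(u_2^2)-j(u_1^2)-L\Theta+\cE .
\]
The number $j(u_2^2)-j(u_1^2)$ is the reference value of $h(\tilde X|B)-h(G'/w)$.

Let $E$ be the residual of the reference regression of $\tilde X$ on $B$. Its reference variance lies in $[\hf,3]$, and $\|E\|^2$ differs from that variance by $\cE$. The last display therefore says that $D(E|B,W_2)\le L\Theta+\cE$. By Lemma \ref{smooth}(i), there is an $E^*$ that has the reference law of $E$, is independent of $(B,W_2)$, and satisfies
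\[
\|E-E^*\|^2\le L\Theta+\cE .
\]

Let $A_i=x_iX+\theta_iT+G_i$, $i=1,2$, with $|x_i|,|\theta_i|\le3$. Since $\theta_B$ is close to $100$, $x_B/\theta_B$ is close to $1$ and $w$ is large, $A_i$ can be realized as
\[
\frac{\theta_i}{\theta_B}B+\Bigl(x_i-\frac{\theta_ix_B}{\theta_B}\Bigr)\tilde X
\]
plus fresh Gaussian noise of variance at least $3/4$. Choose $\kappa$ so that $A_2-\kappa A_1$ is uncorrelated with $B$ in the reference model. Suppose that $\kappa^2\Var(A_1|B)\le\hf$ in that model.

Remove fresh noise of variance $\hf$ from $A_2$. Since $\Var(A_2|B)\ge1$, we can add fresh noise to $\kappa A_1$ until the two reference variances agree. If $E$ is replaced by $E^*$, the two resulting vectors have the same joint law with $W_2$. Lemma \ref{smooth}(ii) and data processing now give
\begin{equation}\label{transfer}
D(A_2)\le D(A_1)+L(x_2^2+\theta_2^2+\kappa^2)(\Theta+\cE),
\end{equation}
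and the same inequality conditionally on $W_2$.

To prove \eqref{weak}, take $A_1=X+G$ and $A_2=A$. Here $|\kappa|\le L(|x|+|\theta|)$, so the condition on $\kappa$ holds for small $\omega$. Since $X$ is independent of $W_2$, Lemma \ref{split}(ii) gives $D(A_1|W_2)\le\cE$.

To prove \eqref{penalty}, take $A_1=3(X+T)+G$ and $A_2=B_1$. Here $0<\kappa\le(1+\alpha^2)/3$ and $\Var(A_1|B)<1.01$, so the condition holds again. Lemmas \ref{smooth}(ii) and \ref{split}(i) give $D(A_1)\le D(Y)+\cE$. Hence $D(B_1)\le L\Theta+\cE$. Comparing \eqref{upper} and \eqref{lower} at $u=1$ gives
\[
\delta\le L\Theta+\cE .
\]
On the other hand, \eqref{eps} gives $\Theta\le\Delta+D(Y)+L\delta/u_2^2+\cE$. For large $u_2$, these two inequalities imply \eqref{penalty}. \hfill$\square$

\subsection{Comparison with the Channel Output}

We now realize $V$ as $X+T+\Xi^*+\sqrt{\sigma-v}\,G_1$. For $\omega\sqrt\beta\le|u|\le1$ and $|\theta|\le1$, define
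\begin{equation}\label{genie}
A=uX+\theta U+\gamma\Xi^*+\sqrt{1-\gamma^2v}\,G_2,\qquad \gamma=\frac{\ab}{uv}.
\end{equation}
By \eqref{alpha}, $|\gamma|\le L\beta/|u|$, so $\gamma^2v$ is small. The noise of $A$ has unit variance. Its correlation with $\Xi^*$ is chosen so that, in the reference model, $X+T+\Xi^*$ is a degraded version of $A$ given $U$. Put
\[
\phi(u,\theta)=(1+Ky_0)\frac{u(\theta+\alpha Ku)}{1+Ku^2},\qquad
\phi_0=(1+Ky_0)\frac{\ab(1+\alpha\ab K)}{v+\ab^2K}.
\]

\begin{lemma}\label{output}
With $A$ as in \eqref{genie},
\[
I(W_0;Y|W_2)\ge I(W_0;V,A|W_2)-j(u^2)+j(\ab^2/v)+\bigl(\phi_0-\phi(u,\theta)\bigr)\mu-L(u^2+\theta^2+\gamma^2)\varepsilon+\cE .
\]
\end{lemma}

\noindent{\bf Proof:} By the chain rule, it suffices to bound $I(W_0;V,A|Y,W_2)$ from above. This quantity is at most
\[
\bigl[h(V-Y)-h(\sqrt{\sigma-v}\,G_1)\bigr]+\bigl[h(A|V,Y,W_2)-h(\sqrt{1-\gamma^2v}\,G_2)\bigr].
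\]
The first bracket is at most $L'\eta$, by Lemma \ref{split}(i).

For the second bracket, the reference regression gives $A=c_Y(X+T+\Xi^*)+c_UU+A^\perp$, where
\begin{gather*}
c_Y=\frac{\gamma v(1+Ku^2)}{v+\ab^2K},\qquad c_U=\theta+\alpha Ku-c_Y(1+\alpha\ab K),\\
A^\perp=\tilde u\Bigl(X^\perp-\frac{\ab K}v\Xi^*\Bigr)+\sqrt{1-\gamma^2v}\,G_2,\qquad
\tilde u=\frac{u(1-\gamma^2v)}{1+K\ab^2/v}.
\end{gather*}
The reference variance of $A^\perp$ is $v_A=(1+Ku^2)\tilde u/u\ge\hf$, and
\[
\hf\log\frac{v_A}{1-\gamma^2v}=j(u^2)-j(\ab^2/v).
\]
Let $\hat U=\E[U|V,W_2]$, and predict $A$ by $c_YY+c_U\hat U$. The prediction error is
\[
A^\perp+c_U(U-\hat U)-c_Y(\Xi-\Xi^*).
\]

We compute its second moment. First, $\|A^\perp\|^2=v_A+\cE$. Second, $\Xi-\Xi^*$ is orthogonal to $X$, $T$ and $G_2$, and Lemma \ref{split}(i) gives $|\langle\Xi^*,\Xi-\Xi^*\rangle|\le L\eta$. Hence $|\langle A^\perp,\Xi-\Xi^*\rangle|\le L\eta$. Third, $\E[\Xi^*|\Sigma,W_2,V]=\frac v\sigma(V-\ab X-U)$, which gives
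\[
\langle A^\perp,U-\hat U\rangle=\tilde u\bigl[(1+Ky_0)\mu-K\ell\varepsilon\bigr].
\]
The second moment of the prediction error is therefore at most
\[
v_A+2c_U\tilde u(1+Ky_0)\mu+L(u^2+\theta^2+\gamma^2)\varepsilon+\cE .
\]
Finally, $c_U\tilde u(1+Ky_0)/v_A=\phi(u,\theta)-\phi_0$. The maximum entropy bound and $\log(1+z)\le z$ complete the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{outer}}

We apply Lemma \ref{output} with two choices of $A$.

\textit{First choice}: Put $u_*=\omega\sqrt\beta$, $x=1/(Pu_*)$ and $\theta_1=(x+u_*)/\alpha$. Take $(u,\theta)=(-u_*,\theta_1)$, so that $A$ is $xX+\theta_1T$ plus unit noise. For large $K_0$ we have $x\le u_*$, $x^2P\le1$ and $\theta_1\le3u_*$. With $q=\|\E[X|W_0]\|^2$,
\begin{align}
I(W_0;V,A|W_2)&\ge h(A|W_2)-h(A|W_0,W_2)\nonumber\\
&\stackrel{(a)}{\ge}\C(x^2P+\theta_1^2)-\C\bigl(x^2(P-q)\bigr)-Lu_*^2\Theta+\cE\nonumber\\
&\stackrel{(b)}{\ge}j(u_*^2)-\hf\log(\alpha^2P)+\tfrac14x^2q-Lu_*^2\Theta+\cE .\label{first}
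\end{align}
Step $(a)$ uses \eqref{entropy}, \eqref{weak} and the maximum entropy bound. Step $(b)$ uses the concavity of $\C$ and the identity
\[
\frac{1+x^2P+\theta_1^2}{1+x^2P}=\frac{1+P(\alpha^2+u_*^2)}{\alpha^2P}.
\]

\textit{Second choice}: Put $r=(1-y_0)/(u_2^2-y_0)$ and $\theta_2=\ab/\sigma+r\ell$. Take $(u,\theta)=(1,\theta_2)$. The vector $V-\ab A$ is a multiple of $U$ plus noise that is independent of the noise of $A$. Hence the SNR matrix $\Gamma_1$ of $(V,A)$ has first row $(1,\theta_2)$. The SNR matrix $\Gamma_0$ of $V$ has first row $(y_0,\ab/\sigma)$, and $\Gamma_1-\Gamma_0$ is positive semidefinite of rank one.

The matrix $\Gamma_0+(\Gamma_1-\Gamma_0)/r$ is positive semidefinite with first row $(u_2^2,\alpha)$. It therefore dominates the SNR matrix of $B_{u_2}$. By Lemma \ref{concave},
\[
e^{2J(V,A)}\ge(1-r)e^{2J(V)}+re^{2J(B_{u_2})}.
\]
The function $e^{2j}$ is affine, and $1=(1-r)y_0+ru_2^2$. Jensen's inequality and \eqref{lower} thus give
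\[
J(V,A)\ge j(1)+\zeta(\Delta-\ell\mu)-L\delta/u_2^2+\cE,\qquad \zeta=\frac{(1-r)(1+Ky_0)}{1+K}\in[\tfrac14,1].
\]
Given $(W_0,W_2)$, the pair $(V,A)$ is equivalent to an observation of $X$ in Gaussian noise of variance at least $\sigma/2$. By Lemma \ref{split}(ii), $I(\Sigma;V,A|W_0,W_2)\le F(\frac1{2t})+\cE$. Subtracting,
\begin{equation}\label{second}
I(W_0;V,A|W_2)\ge j(1)-F\bigl(\tfrac1{2t}\bigr)+\zeta(\Delta-\ell\mu)-L\delta/u_2^2+\cE .
\end{equation}

\textit{Choice of $\alpha$}: Insert \eqref{first} and \eqref{second} into Lemma \ref{output}, and average the results with weights $\lambda$ and $\beta$. The coefficient of $\mu$ is
\[
\chi(\alpha)=\phi_0-\lambda\phi(-u_*,\theta_1)-\beta\phi(1,\theta_2)-\beta\zeta\ell .
\]
The last three terms have total size at most $L_1\beta$ for an absolute constant $L_1$. This is the constant in \eqref{alpha}. On the interval \eqref{alpha}, $\phi_0$ equals $\ab/v$ times a factor close to $1$. The continuous function $\chi$ therefore changes sign there, and we choose $\alpha$ with $\chi(\alpha)=0$. Using \eqref{eps} with $\sigma u_2^2\le\omega^4$, we obtain
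\begin{equation}\label{sum}
I(W_0;Y|W_2)\ge j(\ab^2/v)-\tfrac\lambda2\log(\alpha^2P)-\beta F\bigl(\tfrac1{2t}\bigr)+\beta\zeta\Delta+\tfrac\lambda4x^2q-L\beta\bigl(\omega^2\Theta+\delta/u_2^2\bigr)+\cE .
\end{equation}

\textit{Absorbing the errors}: Define
\[
r_0=\hf\log\frac Q{\alpha^2Pp},\qquad r_2=\hf\log\frac{Q+1+N}v-j(\ab^2/v).
\]
Combine \eqref{R0}, \eqref{R2} and \eqref{sum}. Then apply Lemma \ref{split}(iii), the bound $D(Y)\ge\beta\zeta D(Y)$, and \eqref{penalty}. The result is
\begin{align*}
R_2-\lambda R_0\le{}&r_2-\lambda r_0-c\beta(\Theta+\delta)-\tfrac\lambda4x^2q-c\beta^3\eta/N\\
&+L\beta\bigl(\omega^2\Theta+\delta/u_2^2\bigr)+L\rho+L'\eta+o(1).
\end{align*}
The vectors $X$ and $T$ are independent given $W_0$, and Lemma \ref{smooth}(i) gives $\|\E[T|W_0]\|^2\le L\delta$. Since $1/P=xu_*$, we have $\rho\le Lxu_*\sqrt{q\delta}$. The term $L\rho$ is therefore at most $\frac\lambda4x^2q+L\omega^2\beta\delta$.

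Taking $u_2$ large and $\omega$ small absorbs the errors in $\Theta$ and $\delta$. After $\sigma$ has been fixed, taking $K_0$ large absorbs $L'\eta$, because $\beta^3/N\ge K_0^3$. Hence
\[
R_2-\lambda R_0\le r_2-\lambda r_0+o(1).
\]

It remains to eliminate $\alpha$ and $p$. The number $e^{-2r_2}$ is the reference variance of $U$ given $Y$. Substituting $v=p+N$ and $Q=P+p$ gives
\begin{equation}\label{square}
e^{-2r_2}=\frac{v(1+\alpha^2P)+\ab^2P}{Q+1+N}
=e^{-2r_0}+\frac N{1+N}+\frac{\bigl(Q-\alpha(1+N)P\bigr)^2}{Q(1+N)(Q+1+N)} .
\end{equation}
By the weighted arithmetic--geometric mean inequality,
\[
e^{-2r_2}\ge\Bigl(\frac{e^{-2r_0}}\lambda\Bigr)^{\lambda}\Bigl(\frac N{\beta(1+N)}\Bigr)^{\beta}.
\]
This says that $r_2-\lambda r_0\le\Psi$. Letting $n\to\infty$ proves the theorem. \hfill$\square$

\section{Achievable Region}

In this section $P_2$ is no longer normalized. We use the following facts from \cite[Theorems 2 and 3]{Ordentlich}. For any prescribed decreasing second moments, there is a sequence of nested lattice chains with those limiting second moments and with two properties. First, the quotient of two lattices with second moments $s>s'$ has limiting rate $\hf\log(s/s')$. Second, each lattice is reliably decodable in noise of smaller variance than its second moment, if that noise is a linear combination of independent Gaussian vectors and vectors uniform on the Voronoi cells. A slack that tends to zero is understood wherever strict inequality is needed.

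\begin{theorem}\label{inner}
Let $R_2>0$, and let $R_0$ be given by \eqref{main} with $\beta<1$.
\begin{enumerate}
\item[(i)] For the channel \eqref{dpc}, $R_0^{\rm dp}(R_2)\le R_0$.
\item[(ii)] For the cognitive channel, put $N=1-a^2$. If $R_2\le\hf\log P_2$ and $P_1/P_2\ge\max\{4/a^2,\,a^2/N\}$, then $R_0^{\rm cog}(R_2)\le R_0$.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof:} Put $\alpha_0=P_2/(P_2+N)$. Choose $\Lambda_2\subset\Lambda_3\subset\Lambda_4$ with second moments $P_2$, $P_2e^{-2R_2}$ and $P_2e^{-2R_0}$. Represent $W_2$ by a coset $c_2\in\Lambda_3/\Lambda_2$. Let $d_1,d_2$ be independent uniform dithers.

(i) The helper rounds $\alpha_0S+d_1$ to $\Lambda_4$ and sends the coset $c_0\in\Lambda_4/\Lambda_2$ of the result. The encoder transmits $T=[c_2-c_0+d_2]\bmod\Lambda_2$. Modulo $\Lambda_2$, the vector $\alpha_0Y+d_1-d_2$ equals $c_2$, plus the rounding error, plus $(\alpha_0-1)T+\alpha_0Z$. The total noise variance is $P_2e^{-2R_0}+P_2N/(P_2+N)=P_2e^{-2R_2}$, so $c_2$ is decodable.

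(ii) With $Q$ as in \eqref{dict}, define
\[
d=\frac{P_2e^{-2R_0}}{\alpha_0^2},\qquad p=\frac{Qd}{Q+d},\qquad P=Q-p,\qquad \alpha=\frac{\alpha_0Q}P .
\]
The assumption $R_2\le\hf\log P_2$ gives $d\ge a^2+N/P_2\ge a^2(1+1/P_1)$, and hence $p\ge a^2$. Also, $\alpha^2P=\alpha_0^2(Q+d)>P_2$. We may therefore include in the chain a lattice $\Lambda_1\subset\Lambda_2$ with second moment $\alpha^2P$.

\textit{Encoding at the legitimate transmitter}: Represent $W_0$ by a coset representative $c_0$ of $\Lambda_4/\Lambda_2$. Split $W_1$ into two parts. The first is a coset $c_1\in\Lambda_2/\Lambda_1$. The second selects a word $X'$ from a random Gaussian codebook of power $p-a^2$ and rate $\hf\log(p/a^2)$. The input is defined by
\[
aX_1=X+X',\qquad \alpha X=[c_0+c_1+d_1]\bmod\Lambda_1 .
\]
It has power $P_1$.

\textit{Encoding at the cognitive transmitter}: The input is $X_2=[c_2-c_0+d_2]\bmod\Lambda_2$. Because of the dithers, $X$, $X'$ and $X_2$ are independent.

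\textit{Decoding at the legitimate receiver}: In $aY_1$, the vector $X$ is seen in noise of variance $p$. The linear estimate of $\alpha X$ has error variance $\alpha^2Pp/Q=P_2e^{-2R_0}$. Decoding to $\Lambda_4$ therefore recovers $(c_0,c_1)$. The receiver then subtracts $X$ and decodes $X'$. The total rate is
\[
\hf\log(Q/p)+\hf\log(p/a^2)=\C(P_1).
\]

\textit{Decoding at the cognitive receiver}: The unknown point $c_1$ lies in $\Lambda_2$, so
\[
\alpha X+X_2-d_1-d_2\in c_2+\Lambda_2 .
\]
The receiver estimates $\alpha X+X_2$ linearly from $Y_2$, treating $X'+Z_2$ as noise of variance $p+N$. Our choice of $\alpha$ makes the square in \eqref{square} vanish. The error variance is thus $P_2e^{-2R_2}$, and decoding to $\Lambda_3$ recovers $c_2$.

In both schemes, any word that exceeds its power constraint is replaced by zero, an event of vanishing probability. The dithers and the random codebook can then be fixed. \hfill$\square$

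\section{Conditions of Optimality}

\begin{theorem}\label{capacity}
Let $\beta=Ne^{2R_2}/(N+P_2)$.
\begin{enumerate}
\item[(i)] For every $a$ with $0<|a|<1$ there is a constant $K_a$ such that, with $N=1-a^2$,
\[
R_0^{\rm cog}(R_2)=R_2-\hf\log(1-\beta)
\]
whenever $R_2\le\hf\log P_2$ and $\beta\ge K_a\max\{P_2^{-1/3},P_2/P_1\}$.
\item[(ii)] For the channel \eqref{dpc}, $R_0^{\rm dp}(R_2)=R_2-\hf\log(1-\beta)$ whenever \eqref{range} holds.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof:} For this value of $\beta$, the bound \eqref{psi} reads $R_2-\lambda R_0\le\beta R_2+\frac\lambda2\log\lambda$. This is $R_0\ge R_2-\hf\log(1-\beta)$. Together with Theorem \ref{inner}(i), it proves (ii).

For (i), the assumption $R_2\le\hf\log P_2$ gives $\beta\le1-a^2$. Apply Theorem \ref{outer} with \eqref{dict} and $\lambda_0=a^2$. If $K_a$ is large enough, then both \eqref{range} and the hypotheses of Theorem \ref{inner}(ii) hold. \hfill$\square$

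If $P_1\ge P_2^{4/3}$, the conditions in (i) hold for $\frac13\log P_2+K\le R_2\le\hf\log P_2$, with a constant $K$ that depends only on $a$. This is the form stated in the abstract.

\begin{remark}
For this channel, the outer bound of \cite{Chung} permits $R_0=0$ at every $R_2\le\C(P_2)$. For $0<a<1$, the scheme of \cite{Chung} reaches the legitimate rate $\C(P_1)$ only with $R_0=\C(P_1)$. In the range of Theorem \ref{capacity}, the true value is positive and independent of $P_1$.
\end{remark}

\begin{remark}
Some lower bound on $\beta$ is needed in part (ii). The encoder can move a small power $s$ to an extra layer that is decoded first, with everything else treated as noise. To first order in $s$, this gains $s/(2(P_2+Q+N))$ and loses $\beta s/(2(P_2+N))$. The formula therefore fails when $\beta<(P_2+N)/(P_2+Q+N)$. The exponent $1/3$ comes from the proof, and we do not claim that it is sharp.
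\end{remark}

\begin{remark}
Suppose that the hypotheses of Theorem \ref{inner}(ii) hold but the lower bound on $\beta$ in Theorem \ref{capacity}(i) fails. By \eqref{easy}, the formula then exceeds $R_0^{\rm cog}$ by at most $-\hf\log(1-\beta)+\C(P_2/(1+a^2P_1))$. For fixed $a$, this is $O(P_2^{-1/3}+P_2/P_1)$.
\end{remark}

\section{Conclusions}

For the Gaussian partially cognitive radio with weak one-sided interference and a legitimate user at capacity, we found the exact tradeoff between the cognitive rate and the known part of the legitimate message, at high powers and over a range of high rates. In the optimal scheme, the unknown part of the message is either aligned with the cognitive user's shaping lattice or treated as noise. The converse also settles dirty paper coding with a described state in the corresponding range. The exact tradeoff at the remaining rates, and the cases $b\ne0$ and $|a|\ge1$, are not resolved here.

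\end{document}
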